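# Variance and exponential estimates for stable Markov chains in finite dimension: the threshold exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the coupling hypotheses behind the Devroye and exponential inequalities can be weakened. We consider Markov chains on a compact space of finite box dimension whose copies can be kept close, but not necessarily brought together. If the one-time marginals converge uniformly in Kantorovich distance at rate $t^{-1/2}(\log t)^{-\gamma}$ with $\gamma>5/2$, the exponential inequality holds. For $\gamma=1$ even the Devroye inequality can fail, while remaining true for sums. A random walk on the $d$-dimensional torus with at most $d+1$ possible steps never satisfies the Devroye inequality. With any larger finite number of steps, almost every choice of the steps gives the exponential inequality.

**Keywords:** concentration inequalities, coupling, random walks on compact groups, badly approximable matrices.

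**Mathematical subject classification:** 60E15, 60J05, 60B15, 11J13.

## 1 Introduction

Collet [9] bounds the fluctuations of a Lipschitz function of a stationary process in terms of the time $T$ after which two coupled copies approach each other at a summable rate. He obtains a variance estimate when the conditional mean of $T$ is square integrable, and an exponential estimate when its conditional second moment is bounded. Processes with a neutral direction often admit no such coupling.

Two random walks on the circle illustrate the problem. The first has steps $0$ and $(\sqrt5-1)/2$, and the second has steps $0$, $2^{1/3}$ and $4^{1/3}$. For both, every coupling gives $T$ an infinite mean. We will see that the second walk satisfies the exponential estimate. The first violates even the variance estimate, although no sum of functions of one variable detects this.

Let $(E,\rho)$ be a compact metric space and $(X_t)_{t\ge0}$ a Markov chain on $E$ with an invariant probability measure. For a function $K$ on $E^n$, let $\mathrm{Lip}_t(K)$ be its Lipschitz constant in the $t$-th variable, uniformly in the others. Put $\mathcal K=K(X_1,\dots,X_n)$.

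**Definition 1.1.** *Let $V_n$ and $G_n$ be the smallest constants such that, for every componentwise Lipschitz function $K$ of $n$ variables,*
$$\mathbf{Var}(\mathcal K)\le V_n\sum_{t=1}^n\mathrm{Lip}_t(K)^2$$
*for the stationary chain, and*
$$\log\mathbf E\,e^{\mathcal K-\mathbf E\mathcal K}\le\frac{G_n}2\sum_{t=1}^n\mathrm{Lip}_t(K)^2$$
*for every law of $X_0$.*

Both sequences are nondecreasing, and $V_n\le G_n$. The *Devroye inequality* says that $V_n$ is bounded. A bound on $G_n$ gives the *exponential inequality* of [9]. We say that the Devroye inequality holds *for sums* if it holds for all functions of the form $\sum_tf_t(x_t)$.

**Definition 1.2.** *The chain is stable if there is a constant $B$ such that any two copies, started at points $x$ and $y$, have a coupling $(Y_t,Z_t)$ with*
$$\mathbf E\,\rho(Y_t,Z_t)\le B\rho(x,y)\qquad\text{for all }t.$$
*Its rate of convergence in Kantorovich distance is*
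$$w_t=\sup_{x,y}\ \sup_{\mathrm{Lip}(f)\le1}\big|\mathbf E_xf(X_t)-\mathbf E_yf(X_t)\big|.$$

A random walk on a compact group with a bi-invariant metric is stable, since both copies can use the same steps. Our results are as follows.

i) For a stable chain on a space of finite box dimension, $w_t=O(t^{-1/2}(\log t)^{-\gamma})$ with $\gamma>5/2$ implies the exponential inequality (Theorem 2.1).

ii) The exponent $1/2$ is optimal in this class. There is such a chain with $w_t=O(t^{-1/2}(\log t)^{-1})$ that satisfies the Devroye inequality for sums but not in general (Theorem 3.2).

iii) A random walk on $\mathbf T^d$ with at most $d+1$ steps never satisfies the Devroye inequality. With any larger finite number of steps, almost every choice of them gives the exponential inequality. For exactly $d+1$ steps whose differences form a badly approximable matrix, the Devroye inequality holds for sums, while for large $n$
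$$c\Big(\frac{\log n}{\log\log n}\Big)^2\le V_n\le G_n\le C(\log n)^5$$
(Theorem 3.3).

We do not determine the exact power of the logarithm in iii), and the range $1<\gamma\le5/2$ remains open. The state spaces of our examples have bi-Lipschitz embeddings in Euclidean space, so they belong to the setting of [9].

Concentration for contracting chains goes back to Marton [12]; see [11] for general metrics. The criteria in [16], [4] and [8], like those in [9], ask in effect for couplings with summable expected distances. Proposition 3.4 shows that the walks for which we prove the exponential inequality have none. Other work treats Young towers [7], geometrically ergodic chains [10] and finitary codings [6]. For finite alphabets, [5] characterises the exponential inequality by a transport–entropy inequality.

For sums of a fixed function the exponent $1/2$ is familiar. The condition $\sum_t w_t/\sqrt t<\infty$ implies a uniform version of the Maxwell–Woodroofe condition [13], under which Peligrad, Utev and Wu [14] proved an exponential estimate. Our induction over scales is in the spirit of their proof. For a general $K$, however, the marginals do not directly control the influence of the starting point. Lemma 2.2 supplies that control.

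Rates of convergence for walks on tori are due to Prescott and Su [15] and Borda [2], and limit theorems for sums along such walks appear in [1] and [2]. We have found no earlier treatment of general componentwise Lipschitz functions of these walks.

Section 2 proves the upper bounds. Section 3 constructs the observables that give the lower bounds and ends with an application to dynamical systems. The letters $c$ and $C$ denote positive constants that may depend on the chain, but not on $n$ or $K$.

## 2 A decoupling argument

Let $\mathcal N(\delta)$ be the smallest cardinality of a $\delta$-net of $E$. Finite box dimension means that $\log\mathcal N(\delta)=O(\log(1/\delta))$ as $\delta\to0$.

**Theorem 2.1.** *Consider a stable Markov chain on a compact metric space of finite box dimension, and let $n\ge2$.*

(a) *If $w_t=O(t^{-1/2}(\log t)^{-\gamma})$ for some $\gamma>5/2$, then $G_n\le C$.*

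(b) *If $w_t=O(t^{-1/2})$, then $G_n\le C(\log n)^5$.*

(c) *If $w_t=O(t^{-s})$ with $0<s<1/2$, then $G_n\le Cn^{1-2s}(\log n)^3$.*

For a bounded random variable $Z$, let $\|Z\|_*$ be the least $\sigma\ge0$ such that $\mathbf E e^{u(Z-\mathbf EZ)}\le e^{u^2\sigma^2/2}$ for all real $u$. We use three standard facts. By Hölder's inequality, $\|\cdot\|_*$ is a seminorm. By Hoeffding's lemma, $\|Z\|_*\le\|Z\|_\infty$. Finally, for centred variables $Z_1,\dots,Z_M$ with any joint law,
$$\mathbf E\max_i|Z_i|\le\sqrt{2\log(2M)}\,\max_i\|Z_i\|_*.\tag{1}$$

Put $a_n=\sqrt{G_n}$. This number is finite by Hoeffding's lemma. It is the best constant in the bound $\|\mathcal K\|_*\le a_n(\sum_t\mathrm{Lip}_t(K)^2)^{1/2}$, taken over all initial laws. We write $X_1^N$ for $(X_1,\dots,X_N)$.

**Lemma 2.2.** *Assume the chain is stable, and fix numbers $\ell_t\ge0$. Let $\Omega(N)$ be the supremum of $|\mathbf E_xH(X_1^N)-\mathbf E_yH(X_1^N)|$ over all $x,y$ and all $H$ with $\mathrm{Lip}_t(H)\le\ell_t$ for $t\le N$. For $1\le g<N$ and $\delta>0$,*
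$$\Omega(N)\le\Omega(g)+2a_g\sqrt{2\log(2\mathcal N(\delta))}\Big(\sum_{t\le g}\ell_t^2\Big)^{1/2}+B(w_g+4\delta)\sum_{g<t\le N}\ell_t.$$

Discarding the first $g$ variables would cost $\sum_{t\le g}\ell_t$. The lemma charges only the Euclidean norm of these constants, at the price of the factor $a_g$. Its proof treats the dependence between the path and its endpoint as a selection bias, a device familiar from adaptive data analysis [17].

**Proof.** For $u\in E^g$ and $x,z\in E$, set
$$\Phi(u,z)=\mathbf E_zH(u,X_1^{N-g}),\qquad\varphi_x(z)=\mathbf E_x\Phi(X_1^g,z).$$
By stability, both functions are Lipschitz in $z$ with constant $\Lambda=B\sum_{g<t\le N}\ell_t$. For fixed $z$, the function $\Phi(\cdot,z)$ has Lipschitz constants at most $\ell_1,\dots,\ell_g$.

The Markov property gives $\mathbf E_xH(X_1^N)=\mathbf E_x\Phi(X_1^g,X_g)$. Applying (1) on a $\delta$-net, we obtain
$$\begin{aligned}
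\big|\mathbf E_xH(X_1^N)-\mathbf E_x\varphi_x(X_g)\big|
&\le\mathbf E_x\sup_z\big|\Phi(X_1^g,z)-\varphi_x(z)\big|\\
&\le2\Lambda\delta+a_g\sqrt{2\log(2\mathcal N(\delta))}\Big(\sum_{t\le g}\ell_t^2\Big)^{1/2}.
\end{aligned}$$
The same bound holds with $y$ in place of $x$. Moreover,
$$\big|\mathbf E_x\varphi_x(X_g)-\mathbf E_y\varphi_y(X_g)\big|\le\Lambda w_g+\sup_z|\varphi_x(z)-\varphi_y(z)|\le\Lambda w_g+\Omega(g).$$
Adding the three bounds proves the lemma. □

**Proof of Theorem 2.1.** In each case $w_t\le C\omega(t)$, where $\omega(t)=t^{-s}(\log 2t)^{-\gamma}$ with $0<s\le1/2$ and $\gamma\ge0$. We first show that, for $n\ge12$ and every real $g\in[1,n/4]$,
$$a_n\le\Big(1+C\sqrt{\frac{g\log n}n}\Big)a_{\lfloor2n/3\rfloor}+C\sqrt n\,\omega(g).\tag{2}$$
Rounding $g$ down, we may assume that $g=2^k$.

Fix an initial law and a function $K$ of $n$ variables. Write $L_t=\mathrm{Lip}_t(K)$, with $L_t=0$ for $t>n$, and normalise so that $\sum_tL_t^2=1$. Choose an integer $m\in[n/3,2n/3]$ and a point $o\in E$. With $F(u,z)=\mathbf E_zK(u,X_1^{n-m})$ for $u\in E^m$, we have
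$$\mathcal K=\big[\mathcal K-F(X_1^m,X_m)\big]+F(X_1^m,o)+\big[F(X_1^m,X_m)-F(X_1^m,o)\big].$$

Given $X_1^m$, the first term is centred and has seminorm at most $a_{n-m}(\sum_{t>m}L_t^2)^{1/2}$. The second is a function of $X_1^m$ with seminorm at most $a_m(\sum_{t\le m}L_t^2)^{1/2}$. Conditioning on $X_1^m$ therefore shows that their sum has seminorm at most $a_{\lfloor2n/3\rfloor}$.

The third term is bounded in absolute value by $R_m$, the quantity $\Omega(n-m)$ for the constants $\ell_t=L_{m+t}$. Hence
$$\|\mathcal K\|_*\le a_{\lfloor2n/3\rfloor}+R_m.\tag{3}$$

Apply Lemma 2.2 with $\delta=1/n$ to pass from $n-m$ to $2^k$, then to $2^{k-1}$, and so on down to $1$. Since $\Omega(1)\le\ell_1\operatorname{diam}E$, this gives
$$R_m\le CL_{m+1}+C\sum_{i=0}^k\Big[a_g\sqrt{\log n}\Big(\sum_{t=1}^{2^i}L_{m+t}^2\Big)^{1/2}+\Big(\omega(2^i)+\frac1n\Big)\sum_{t\in I_i}L_{m+t}\Big],$$
where $I_i=(2^i,2^{i+1}]$ for $i<k$, and $I_k=(g,n]$.

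There are at least $n/4$ choices of $m$, and we average over them. By the Schwarz inequality, the average of $L_{m+t}$ is at most $2/\sqrt n$, and the average of $(\sum_{t\le2^i}L_{m+t}^2)^{1/2}$ is at most $2\sqrt{2^i/n}$. Thus some $m$ satisfies
$$R_m\le\frac C{\sqrt n}\Big(a_g\sqrt{g\log n}+1+\sum_{i<k}2^i\omega(2^i)+n\,\omega(g)\Big).$$
Since $s<1$, we have $1+\sum_{i<k}2^i\omega(2^i)\le Cg\,\omega(g)$. Together with (3) and $a_g\le a_{\lfloor2n/3\rfloor}$, this proves (2).

Now put $n_j=\lfloor(3/2)^j\rfloor$ and $b_j=a_{n_j}$. Note that $\lfloor2n_j/3\rfloor\le n_{j-1}$ and $\log n_j\le j$. By monotonicity, it suffices to bound $b_j$ for large $j$.

For (a), fix $0<\epsilon<\gamma-5/2$ and take $g=n_jj^{-3-2\epsilon}$. Then
$$b_j\le(1+Cj^{-1-\epsilon})\,b_{j-1}+Cj^{3/2+\epsilon-\gamma}.$$
Both error sequences are summable, so $b_j$ is bounded.

For (b) and (c), take $g=n_j/(Mj^3)$, with the constant $M$ so large that the first factor in (2) is at most $1+1/j$. Dividing by $j+1$ gives
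$$\frac{b_j}{j+1}\le\frac{b_{j-1}}j+Cn_j^{1/2-s}j^{3s-1}.$$
Summation yields $b_j\le Cj^{5/2}$ when $s=1/2$, and $b_j\le Cn_j^{1/2-s}j^{3s}$ when $s<1/2$. □

## 3 Examples and lower bounds

Our examples are random walks on compact abelian groups, stationary under Haar measure. Let $\nu$ be the law of a step. Expanding in characters bounds the covariance of $f_s(X_s)$ and $f_t(X_t)$ by
$$\sum_{\chi\ne1}|\hat f_s(\chi)|\,|\hat f_t(\chi)|\,|\hat\nu(\chi)|^{|t-s|}.$$
Summing over $s$ and $t$, we get
$$\mathbf{Var}\Big(\sum_tf_t(X_t)\Big)\le2\sum_t\sum_{\chi\ne1}\frac{|\hat f_t(\chi)|^2}{1-|\hat\nu(\chi)|}.\tag{4}$$

For sums, then, different frequencies contribute orthogonally. Functions of pairs of variables behave differently. At each scale we can build one that is correlated with the total displacement of the walk, so that the contributions of the scales reinforce each other. The next lemma provides this correlation.

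**Lemma 3.1.** *Let $j\ge1$ and $4^j\le n/2$. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. and centred, with $|\zeta_t|\le2^{-j-1}$. Then*
$$\mathbf{Cov}\Big(\sum_{t=1}^{n-4^j}\sin(\zeta_{t+1}+\dots+\zeta_{t+4^j}),\ \sum_{t=1}^n\zeta_t\Big)\ge\frac n4\,4^j\,\mathbf E\zeta_1^2.$$

**Proof.** Let $Z=\zeta_1+\dots+\zeta_{4^j}$ and $v=\mathbf EZ^2\le1/4$. Then $\mathbf EZ^4\le3v^2+v/4\le v$. By independence, each term of the first sum contributes
$$\mathbf E(Z\sin Z)\ge\mathbf EZ^2-\mathbf EZ^4/6\ge v/2,$$
and there are at least $n/2$ terms. □

From now on $J$ is the largest integer with $4^J\le n/2$, and $n$ is large enough that $J\ge2$ whenever $J$ is used.

The construction is simplest on the group $\mathbf Z_2$ of $2$-adic integers. Put $\delta_v=2^{-v}/v$, so that $2\delta_{v+1}\le\delta_v\le4\delta_{v+1}$. For $x\ne y$, let $\rho(x,y)=\delta_v$, where $v\ge1$ is the least integer with $x\not\equiv y\pmod{2^v}$. This is an invariant metric with $\mathcal N(\delta)=O(1/\delta)$. If $x^{(1)},x^{(2)},\dots$ are the binary digits of $x$, then
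$$x\mapsto\Big(\sum_{v\text{ odd}}x^{(v)}\delta_v,\ \sum_{v\text{ even}}x^{(v)}\delta_v\Big)$$
is a bi-Lipschitz embedding in the plane.

**Theorem 3.2.** *The random walk on $(\mathbf Z_2,\rho)$ with equally likely steps $0$ and $1$ is stable, has $w_t=O(t^{-1/2}(\log t)^{-1})$, and satisfies the Devroye inequality for sums. Nevertheless, $V_n\ge c(\log\log n)^2$ for all large $n$.*

**Proof.** Stability follows from the invariance of the metric. Let $f$ be $1$-Lipschitz, and let $f^{(v)}$ be the difference of its conditional expectations given $x\bmod2^v$ and given $x\bmod2^{v-1}$. Then $f=\int f+\sum_{v\ge1}f^{(v)}$ and $|f^{(v)}|\le\delta_v$.

The function $f^{(v)}$ is a combination of the characters $e^{2\pi ikx/2^v}$ with $k$ odd and $-2^{v-1}<k\le2^{v-1}$. At such a character,
$$|\hat\nu|=\cos(\pi k2^{-v})\le\exp(-k^24^{-v}).$$
In particular $1-|\hat\nu|\ge c4^{-v}$. Since $\sum_v4^v\delta_v^2<\infty$, the assertion about sums follows from (4).

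When $4^v\le t$, the Schwarz inequality gives $|\mathbf E_xf^{(v)}(X_t)|\le C\delta_v\exp(-t4^{-v})$. Therefore
$$w_t\le C\sum_{4^v\le t}\delta_v\exp(-t4^{-v})+2\sum_{4^v>t}\delta_v\le\frac C{\sqrt t\,\log2t}.$$

For the lower bound, put $\theta_j=2^{-j-3}$ and define
$$U_j(x)=\sum_{t=1}^{n-4^j}\sin\big(2\pi\theta_j(x_{t+4^j}-x_t-4^j/2)\big),\qquad K=\sum_{j=1}^J\delta_jU_j,$$
where the coordinates in $U_j$ are read modulo $2^{j+3}$.

Suppose that one coordinate moves by a distance $\delta_v$. Then $U_j$ is unchanged if $j+3<v$, and changes by at most $4$ otherwise. So $K$ changes by at most $4\sum_{j\ge\max(1,v-3)}\delta_j\le C\delta_v$. Hence $\mathrm{Lip}_t(K)\le C$.

Let $S_n$ be the number of ones among the first $n$ steps. Apply Lemma 3.1 with $\zeta_t=2\pi\theta_j(S_t-S_{t-1}-1/2)$. It gives $\mathbf{Cov}(U_j(X_1^n),S_n)\ge cn2^j$, and so
$$\mathbf{Cov}(\mathcal K,S_n)\ge cn\sum_{j\le J}\frac1j\ge cn\log J.$$
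Since $\mathbf{Var}(S_n)\le n$, we conclude that $\mathbf{Var}(\mathcal K)\ge cn(\log J)^2$. □

We now turn to $\mathbf T^d=\mathbf R^d/\mathbf Z^d$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the distance to the nearest integer vector, and let $\rho(x,y)=\|x-y\|$.

Let $r\ge1$, and let the steps be $\alpha_0,\dots,\alpha_r$ with probabilities $p_0,\dots,p_r>0$. Choose representatives in $\mathbf R^d$, and let $A$ be the $d\times r$ matrix with columns $\alpha_i-\alpha_0$. Then
$$X_t=X_0+t\alpha_0+AS_t\pmod{\mathbf Z^d},$$
where $S_t$ is the walk on $\mathbf Z^r$, started at $0$, whose steps are $e_0=0$ and the basis vectors $e_1,\dots,e_r$.

We say that $A$ has *type $\tau$* if
$$\|A^{\mathsf T}k\|\ge c|k|^{-\tau}\qquad\text{for all }k\in\mathbf Z^d\setminus\{0\},$$
and that $A$ is *badly approximable* if it has type $d/r$. Badly approximable matrices exist for all $d$ and $r$; see [2]. By the Borel–Cantelli lemma, almost every $A$ has type $\tau$ for every $\tau>d/r$. We use three known results.

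- *Dirichlet's theorem* [3, Ch. I]. For every $A$ and $R\ge1$, there is $k\in\mathbf Z^d\setminus\{0\}$ with $|k|\le CR^{r/d}$ and $\|A^{\mathsf T}k\|\le1/R$.
- *Khintchine's transference principle* [3, Ch. V]. If $r=d$ and $A$ is badly approximable, then
$$\|Aq\|\ge c/|q|\qquad\text{for all }q\in\mathbf Z^d\setminus\{0\}.\tag{5}$$
- *Borda's estimate* [2, Theorem 6]. If $A$ has type $\tau\ge d/r$, the Kantorovich distance between the law of $AS_t$ on $\mathbf T^d$ and Haar measure is $O(t^{-1/(2\tau)})$. Consequently
$$w_t=O(t^{-1/(2\tau)}).\tag{6}$$

The last result is stated for steps obtained by choosing a column at random and multiplying it by an independent nondegenerate integer variable. Here column $i$ has probability $p_i/(1-p_0)$, and the multiplier is Bernoulli with mean $1-p_0$.

**Theorem 3.3.** *For the walk just described, the following hold, with the displayed bounds valid for all large $n$.*

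(a) *If $r>d$ and $A$ has type $\tau<1$, then $G_n$ is bounded. For $r>d$, this covers almost every $A$ and every badly approximable $A$.*

(b) *If $r\le d$, then $V_n\to\infty$ for every $A$.*

(c) *If $r<d$ and $A$ is badly approximable, then*
$$cn^{1-r/d}\le V_n\le G_n\le Cn^{1-r/d}(\log n)^3.$$

(d) *If $r=d$ and $A$ is badly approximable, then the Devroye inequality holds for sums, and*
$$c\Big(\frac{\log n}{\log\log n}\Big)^2\le V_n\le G_n\le C(\log n)^5.$$

**Proof.** All the bounds on $G_n$ follow from (6) and Theorem 2.1. In case (d),
$$1-|\hat\nu(k)|^2\ge2\sum_{i=1}^dp_0p_i\big(1-\cos(2\pi k\cdot(\alpha_i-\alpha_0))\big)\ge c\|A^{\mathsf T}k\|^2\ge c|k|^{-2}.$$
Since $4\pi^2\sum_k|k|^2|\hat f(k)|^2\le\mathrm{Lip}(f)^2$, the assertion about sums follows from (4). It remains to prove the lower bounds.

For $k\ne0$, let $\theta=\theta(k)\in\mathbf R^r$ be a shortest representative of $A^{\mathsf T}k$ modulo $\mathbf Z^r$. Put $\beta=\beta(k)=k\cdot\alpha_0+\theta\cdot\mathbf ES_1$ and $\bar S_t=S_t-\mathbf ES_t$. Then
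$$k\cdot X_t-t\beta=k\cdot X_0+\theta\cdot\bar S_t\pmod1.\tag{7}$$

*Step 1: a single frequency.* Let $K=\sum_{t=1}^n\cos(2\pi(k\cdot x_t-t\beta))$, so that $\mathrm{Lip}_t(K)\le2\pi|k|$. The variable $k\cdot X_0$ is uniform modulo $1$ and independent of $S$. Hence
$$\mathbf{Var}(\mathcal K)=\frac12\sum_{s,t}\mathbf E\cos\big(2\pi\theta\cdot(\bar S_t-\bar S_s)\big)\ge\frac{n^2}2\big(1-2\pi^2n|\theta|^2\big).$$
It follows that
$$V_n\ge\frac n{16\pi^2|k|^2}\qquad\text{whenever }|\theta(k)|\le\frac1{2\pi\sqrt n}.\tag{8}$$
Dirichlet's theorem with $R=2\pi\sqrt n$ now gives $V_n\ge cn^{1-r/d}$ for every $A$. This proves (c), and also (b) when $r<d$.

Suppose that $r=d$ and $A$ is not badly approximable. If $\theta(k)=0$ for some $k\neq0$, then (8) gives $V_n\ge cn$. Otherwise $|k||\theta(k)|$ takes arbitrarily small positive values. For such $k$, the choice $n=\lfloor(2\pi|\theta(k)|)^{-2}\rfloor$ gives $V_n\ge c(|k||\theta(k)|)^{-2}$. Since $V_n$ is nondecreasing, it tends to infinity.

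Only the lower bound in (d) is left, and it will also complete (b). From now on $r=d$ and $A$ is badly approximable.

*Step 2: one observable for each scale.* For $1\le j\le J$, Dirichlet's theorem with $R=20\cdot2^j$ provides a vector $k_j\ne0$. Write $\theta_j=\theta(k_j)$ and $\beta_j=\beta(k_j)$. Bad approximability supplies the lower bound in
$$|k_j|\le C2^j,\qquad c2^{-j}\le|\theta_j|\le2^{-j}/20.$$
Define
$$W_j(x)=2^{-j}\sum_{t=1}^{n-4^j}\sin\Big(2\pi\big(k_j\cdot(x_{t+4^j}-x_t)-4^j\beta_j\big)\Big).$$

Put $\zeta_t=2\pi\theta_j\cdot(\bar S_t-\bar S_{t-1})$. Then $|\zeta_t|\le2\pi\sqrt2\,|\theta_j|\le2^{-j-1}$. The covariance matrix of $S_1$ is positive definite, so $4^j\mathbf E\zeta_1^2\ge c$. By (7) and Lemma 3.1, the vector $v_j=\mathbf{Cov}(W_j(X_1^n),S_n)\in\mathbf R^d$ satisfies $\theta_j\cdot v_j\ge cn2^{-j}$. Hence $|v_j|\ge cn$.

There is therefore a coordinate $i$ with $\sum_j|v_j^{(i)}|\ge cJn$. Choose $\varepsilon_j\in\{-1,1\}$ with $\varepsilon_jv_j^{(i)}=|v_j^{(i)}|$, and put $K_0=\sum_{j\le J}\varepsilon_jW_j$. Since $\mathbf{Var}(S_n^{(i)})\le n$, the Schwarz inequality gives
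$$\mathbf{Var}\big(K_0(X_1^n)\big)\ge cJ^2n.\tag{9}$$

*Step 3: the Lipschitz constant along trajectories.* The obvious bound $\mathrm{Lip}_t(K_0)\le CJ$ would cancel the gain in (9). We do better on the set $\Gamma$ of sequences $(x_1,\dots,x_n)$ whose increments all lie in $\{\alpha_0,\dots,\alpha_d\}$. For $x,y\in\Gamma$, put $\Delta_t=x_t-y_t$ and $D=\sum_t\|\Delta_t\|$. We claim that
$$\sum_{j=1}^J|W_j(x)-W_j(y)|\le CD\log J.\tag{10}$$

By (5), the $\alpha_i$ are distinct in $\mathbf T^d$. Define $Q_t\in\mathbf Z^d$ by $Q_1=0$ and $Q_{t+1}-Q_t=e_i-e_{i'}$, where $\alpha_i$ and $\alpha_{i'}$ are the corresponding increments of $x$ and $y$. Then $\Delta_u-\Delta_t=A(Q_u-Q_t)$ in $\mathbf T^d$, so (5) gives
$$\big(\|\Delta_t\|+\|\Delta_u\|\big)\,|Q_u-Q_t|\ge c\qquad\text{whenever }Q_u\ne Q_t.\tag{11}$$
Each jump of $Q$ has length at most $\sqrt2$. Taking $u=t+1$ in (11) thus shows that $\sum_t|Q_{t+1}-Q_t|\le CD$. Consequently
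$$\sum_{t=1}^{n-4^j}|Q_{t+4^j}-Q_t|\le C4^jD.\tag{12}$$

Let $b_{j,t}$ be the absolute difference between the $t$-th terms of $W_j(x)$ and $W_j(y)$, including the factor $2^{-j}$. Put $\eta_{j,t}=\|\Delta_t\|+\|\Delta_{t+4^j}\|$. Since $|k_j|\le C2^j$,
$$b_{j,t}\le C\min(2^{-j},\eta_{j,t}).\tag{13}$$
If $Q_{t+4^j}=Q_t$, then $b_{j,t}=0$. Otherwise (11) applies. In both cases,
$$b_{j,t}\le C\eta_{j,t}^2\,|Q_{t+4^j}-Q_t|.\tag{14}$$

Consider first the pairs $(j,t)$ with $\eta_{j,t}\le2^{-j}/\sqrt J$. By (14) and (12), their total contribution is at most
$$\sum_{j=1}^J\frac C{J4^j}\,4^jD=CD.$$

For each remaining pair, choose $u\in\{t,t+4^j\}$ with $\|\Delta_u\|\ge\eta_{j,t}/2$. Then $2^{-j}<2\sqrt J\,\|\Delta_u\|$, and (13) gives $b_{j,t}\le C\min(2^{-j},\|\Delta_u\|)$. A given pair $(j,u)$ is chosen at most twice. For every $z>0$,
$$\sum_{j:\ 2^{-j}<2\sqrt J\,z}\min(2^{-j},z)\le2z+z\big(1+\log_2(2\sqrt J)\big)\le Cz\log J.$$
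Taking $z=\|\Delta_u\|$ and summing over $u$ proves (10).

*Step 4: extension.* With the constant $C$ of (10), set
$$K(x)=\inf_{y\in\Gamma}\Big(K_0(y)+C\log J\sum_{t=1}^n\|x_t-y_t\|\Big),\qquad x\in(\mathbf T^d)^n.$$
Then $\mathrm{Lip}_t(K)\le C\log J$, and $K=K_0$ on $\Gamma$ by (10). Since $X_1^n\in\Gamma$ almost surely, (9) gives $V_n\ge c(J/\log J)^2$. □

We next check that couplings with summable distances cannot prove part (a).

**Proposition 3.4.** *Suppose that $\alpha_i-\alpha_j$ has infinite order in $\mathbf T^d$. For every coupling $(Y_t,Z_t)$ of two copies of the walk with $Y_0-Z_0=\alpha_i-\alpha_j$,*
$$\mathbf E\sum_{t\ge0}\|Y_t-Z_t\|=\infty.$$

**Proof.** The subgroup of $\mathbf T^d$ generated by the steps is finitely generated and abelian. It therefore has a homomorphism $h$ to $\mathbf Z$ with $h(\alpha_i-\alpha_j)\ne0$. Put $M_t=h(Y_t-Z_t)$. The steps of the two copies have the same law, so $\mathbf EM_t=M_0\ne0$.

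Suppose that the sum has finite mean. Whenever the two copies take different steps, $\|Y_t-Z_t\|+\|Y_{t+1}-Z_{t+1}\|\ge c$. The number $N$ of such times is thus integrable, and $|M_t|\le|M_0|+CN$. After the last such time, $Y_t-Z_t$ is constant, and summability forces this constant to be zero. Dominated convergence gives $\mathbf EM_t\to0$, a contradiction. □

In [9] the coupling runs backwards in time, which only replaces each step by its opposite. The two copies start from independent predecessors of a common point, and the sum of their distances is at most $C(T+1)$. If $A$ has some finite type, one of its columns has infinite order in $\mathbf T^d$. The conditional mean of $T$ is then infinite with positive probability, whatever the coupling. The bounds in Theorems 2.1 and 2.2 of [9] are therefore infinite for all the walks in Theorem 3.3(a).

The same dichotomy holds for torus extensions of the simplest expanding maps of the interval.

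**Corollary 3.5.** *Let $b\ge2$ be an integer. Consider the orbit process of the map*
$$(u,x)\mapsto\big(bu\bmod1,\ x+\alpha_{\lfloor bu\rfloor}\big)$$
*of $[0,1)\times\mathbf T^d$ under Lebesgue measure. If $b\le d+1$, the Devroye inequality fails for every choice of $\alpha_0,\dots,\alpha_{b-1}$. If $b\ge d+2$, the exponential inequality holds for almost every choice.*

**Proof.** The second coordinate of the orbit $(u_t,x_t)$ is the stationary walk with $r=b-1$ and equally likely steps. The first assertion is therefore Theorem 3.3(b).

For the second, we may assume that the $\alpha_i$ are distinct and that Theorem 3.3(a) applies. Choose a Lipschitz function $\phi:\mathbf T^d\to[0,b-1]$ with $\phi(\alpha_i)=i$. Along an orbit,
$$u_t=\sum_{i\ge0}b^{-i-1}\phi(x_{t+i+1}-x_{t+i}).$$
Let $K$ be a function of the orbit with Lipschitz constants $L_t$, extended by zero to all integers $t$. Truncate the series above after $M$ terms and substitute it into $K$. We obtain a function of the walk with Lipschitz constants at most $C\sum_{i\ge0}b^{-i}L_{t-i}$. The sum of their squares is at most $C\sum_tL_t^2$, uniformly in $M$. Apply Theorem 3.3(a) and let $M\to\infty$, using uniform convergence. □
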